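\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\htil}{\tilde{\mathbf{h}}}
\newcommand{\zeq}{\mathbf{z}_{\mathrm{eq}}}

\begin{document}
\title{An Elementary Proof of the Achievable Rates for\\
Private Information Retrieval Over Gaussian MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The article \cite{SC} and its correction \cite{ESC} give two achievable rates
for Private Information Retrieval (PIR) from replicated, non-colluding servers
over a real Gaussian Multiple Access Channel (MAC). One is for unit gains, and
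the other is for block fading known to the user. Both proofs rest on the
compute-and-forward theorem, and hence on the existence of good nested
lattices.

We prove the same two rates without invoking any coding theorem. Each server
transmits a scaled integer point of a ball that solves a single random linear
congruence. The error analysis consists of two second-moment computations, an
injectivity observation, and a union bound. Privacy is exact, and every
transmitted word meets the power constraint.
\end{abstract}

\begin{IEEEkeywords}
Private Information Retrieval, Multiple Access Channel, Universal Hashing.
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Restated Theorems}

Elimelech, Shmuel and Cohen \cite{ESC} reduce private retrieval to decoding an
integer combination of two nested lattice codewords, and then appeal to Nazer
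and Gastpar \cite{NG}. Most of the difficulty lies in that appeal. We keep
their query vectors, which go back to Chor et al.\ \cite{CGKS}, and make two
changes that remove the need for it.

The first change eliminates the fine lattice. Messages are read, uncoded, as
small residues modulo a much larger prime $q$, and a random linear form maps
integer vectors to residues. The user evaluates this form at the integer
points near the scaled channel output. With high probability, no wrong point
gives a residue small enough to be a message.

The second change eliminates Voronoi shaping. A server lists the integer
points of a ball that have the required residue, and sends the one at a random
position in the list. This point determines both the residue and the position,
so no point can be much more likely than under the uniform distribution. At
the cost of a constant factor in the error probability, the two transmitted
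points may therefore be treated as uniform on the ball, and independent of
each other and of the linear form. Appendix~\ref{app:explained} compares this
with earlier proofs and credits the ingredients.

The model is that of \cite{SC,ESC}. Each of $N\ge2$ servers stores the messages
$W_1,\dots,W_M\in\{0,\dots,K-1\}$. (An alphabet $\F_p^L$ is simply enumerated,
with $K=p^L$.) The user wants $W_\theta$, where $\theta$ is uniform and
independent of the messages. Without knowing the messages, the user sends a
query $Q_k$ to server $k$ over a private link. The reply
$\vect{x}_k\in\mathbb{R}^n$ is a function of $Q_k$ and the messages, and must
satisfy $\norm{\vect{x}_k}^2\le nP$, where $P>0$. The user observes
\[
 \vect{y}=\sum_{k=1}^N h_k\vect{x}_k+\vect{z},
 \qquad \vect{z}\sim\mathcal{N}(\vect{0},\vect{I}_n).
\]
The real gains $h_k$ are fixed during the block. The user knows them, and the
servers need not. Privacy means
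\begin{equation}\label{eq:privacy}
 I(\theta;Q_k,\vect{x}_k,W_1,\dots,W_M)=0,\qquad k=1,\dots,N.
\end{equation}
A rate $R^*$ is \emph{achievable} if, for every $0<R<R^*$ and message sizes
$K\le2^{nR}$, there are private schemes whose error probability tends to zero
as $n\to\infty$. Queries do not count toward the rate. Logarithms are binary,
and $\log^+x=\max\{\log x,0\}$.

\begin{theorem}[{\cite[Theorem 1]{ESC}}]\label{thm:unit}
If all gains equal one, then for any number of messages the rate
\begin{equation}\label{eq:unit}
 \frac12\log^+\left(\frac12+\left\lfloor\frac N2\right\rfloor^2P\right)
\end{equation}
is achievable.
\end{theorem}

For $N=2$, the converse in \cite{Price} shows that the gap between
\eqref{eq:unit} and the PIR capacity vanishes as $P$ and $M$ both grow. For
general $N$, the benchmark in \cite{ESC} is the capacity without privacy.

\begin{lemma}[{cf.\ \cite[Lemma 1]{ESC}}]\label{lem:gap}
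The rate \eqref{eq:unit} falls short of $\frac12\log(1+N^2P)$ by at most one
bit for even $N$, and by at most $\log3<2$ bits for odd $N\ge3$.
\end{lemma}

Appendix~\ref{app:unit} proves the lemma and obtains Theorem~\ref{thm:unit} as
a special case of the fading result.

\begin{theorem}[{\cite[Theorem 2]{ESC}}]\label{thm:fading}
Fix the gains $h_1,\dots,h_N$, disjoint non-empty sets
$\cS_1,\cS_2\subseteq\{1,\dots,N\}$, and a pair $\vect{a}=(a_1,a_2)$ of
non-zero integers. Put $\tilde h_j=\sum_{k\in\cS_j}h_k$ and
$\htil=(\tilde h_1,\tilde h_2)$. For any number of messages, the rate
\begin{equation}\label{eq:fading}
 \frac12\log^+\left(\frac{1+P\norm{\htil}^2}
 {\norm{\vect{a}}^2+P(a_1\tilde h_2-a_2\tilde h_1)^2}\right)
\end{equation}
is achievable.
\end{theorem}

The proof is in Appendix~\ref{app:fading}. Apart from elementary probability,
it uses only Bertrand's postulate: for every real $x\ge1$, the interval
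$[x,2x]$ contains a prime. Encoding and decoding are by exhaustive search, so
we make no claim of computational efficiency.

\appendices
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Simplification Explained}\label{app:explained}

Two standard facts take the place of the lattice preliminaries in \cite{ESC}.

\begin{fact}\label{fact:hash}
Let $q$ be prime, let $\vect{g}$ be uniform on $\F_q^n$, and let
$\vect{t}\in\Z^n$ satisfy $0<\norm{\vect{t}}<q$. Then
$\ip{\vect{g}}{\vect{t}}$ is uniform on $\F_q$.
\end{fact}
\begin{IEEEproof}
Some coordinate of $\vect{t}$ is invertible modulo $q$. Condition on the
entries of $\vect{g}$ in all other coordinates.
\end{IEEEproof}

\begin{fact}\label{fact:count}
Let $V_n$ be the volume of the unit ball in $\mathbb{R}^n$. A closed ball of
radius $r\ge\sqrt n/2$, with any center, contains at least
$V_n(r-\sqrt n/2)^n$ and at most $V_n(r+\sqrt n/2)^n$ integer points.
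\end{fact}
\begin{IEEEproof}
The unit cubes centered at these points cover the concentric ball of radius
$r-\sqrt n/2$, and lie inside the one of radius $r+\sqrt n/2$.
\end{IEEEproof}

\subsection{Earlier Proofs}

The proofs in \cite{ESC}, and the later scheme in \cite{SPIR}, use the codes of
\cite{NG,EZ}. Their analysis needs a coarse lattice that is good for covering,
a fine lattice that is good for coding, and a comparison of the effective
noise density with a Gaussian one.

The simplest replacement we know of in the literature is due to Ordentlich and
Erez \cite{OE}. They construct a nested pair, prove goodness for quantization,
prove goodness for coding, and control the norm of a mixture of noise and
Voronoi dithers; see Theorems 1 and 3 and Remark 4 there. A second route is
that of Lim et al.\ \cite{Lim}. It uses nested linear codes, a Markov lemma to
handle the dependence between the selected codewords, and a quantization
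argument to reach Gaussian inputs. Qi \cite{Qi} gives a related treatment of
nested lattice codes for the point-to-point channel.

Our proof has no nested pair and no Voronoi region. In
Appendix~\ref{app:fading}, the variance of one count (Step 1) replaces goodness
for quantization. The one-line bound \eqref{eq:injective} (Step 2) replaces the
Markov lemma. It also reduces the noise analysis to independent points of a
ball, whose second moments follow from symmetry (Step 3).

\subsection{Sources of the Ingredients}

The dithers and the receiver's scaling come from \cite{EZ,NG}. Using one
linear map at both encoders in order to recover a sum is the idea of K\"orner
and Marton \cite{KM}. Fact~\ref{fact:hash} is universal hashing \cite{CW}, and
Step 1 is the usual second-moment argument for such hashes, as used for subset
sums in \cite{IN}. Shaping by choosing a suitable member of a coset appears in
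\cite{PP,Lim}. Comparing a scheme with an experiment in which the inputs are
drawn independently of the hash is the viewpoint of \cite{YAG}. The point
counting and the union bound are familiar from random lattice arguments
\cite{Loeliger,OE}. Indeed, the kernel of our linear form is a lattice,
although its geometry is never studied. What we contribute is the combination:
a single congruence, uncoded messages, and selection by position.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Simplified Proofs for Theorem~\ref{thm:unit} and
Lemma~\ref{lem:gap}}\label{app:unit}

\begin{IEEEproof}
Let $\nu=\lfloor N/2\rfloor$. Apply Theorem~\ref{thm:fading} with
$|\cS_1|=|\cS_2|=\nu$ and $\vect{a}=(1,1)$. Then $\htil=(\nu,\nu)$, and the
fraction in \eqref{eq:fading} equals $\frac12+\nu^2P$. This proves
Theorem~\ref{thm:unit}.

Since $N/\nu\ge2$, we have $1+N^2P\le(N/\nu)^2(\frac12+\nu^2P)$. The gap in
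Lemma~\ref{lem:gap} is thus at most $\log(N/\nu)$. Finally, $N/\nu=2$ for even
$N$, and $N/\nu\le3$ for odd $N\ge3$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Simplified Proof for Theorem~\ref{thm:fading}}\label{app:fading}

\begin{IEEEproof}
\emph{Parameters.} Set
\[
 \alpha=\frac{P\ip{\htil}{\vect{a}}}{1+P\norm{\htil}^2},\qquad
 \psi_0=\frac{\alpha}{\sqrt P},\qquad
 \psi_j=\alpha\tilde h_j-a_j\quad(j=1,2).
\]
Expanding the squares gives
\[
 \sigma^2\triangleq\psi_0^2+\psi_1^2+\psi_2^2
 =\norm{\vect{a}}^2-\frac{P\ip{\htil}{\vect{a}}^2}{1+P\norm{\htil}^2}
 =\frac{\norm{\vect{a}}^2+P(a_1\tilde h_2-a_2\tilde h_1)^2}
       {1+P\norm{\htil}^2}.
\]
So \eqref{eq:fading} equals $\log^+(1/\sigma)$, and we may assume $\sigma<1$.
Fix $0<R<\log(1/\sigma)$ and $\rho$ with $\sigma<\rho<2^{-R}$. Let
$K\le2^{nR}$, and take $n$ large throughout.

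Let $\cB=\{\vect{u}\in\Z^n:\norm{\vect{u}}\le n\}$, and let $D\ge1$ be the
largest number of integer points in a ball of radius $\rho n$. By
Fact~\ref{fact:count},
\begin{equation}\label{eq:ratio}
 \frac{KD}{|\cB|}\le
 \left(2^R\,\frac{\rho n+\sqrt n/2}{n-\sqrt n/2}\right)^{n},
\end{equation}
which decays exponentially because $2^R\rho<1$. In particular, $|\cB|/K$ grows
exponentially. By Bertrand's postulate there is a prime $q$ with
\begin{equation}\label{eq:prime}
 \frac{|\cB|}{4n}\le q\le\frac{|\cB|}{2n},
\end{equation}
and for large $n$ it exceeds $2n$, $K$, $|a_1|$ and $|a_2|$. We regard the
messages as elements of $\F_q$.

\medskip
\emph{Queries.} To retrieve $W_i$, the user draws, uniformly and
independently,
\[
 \vect{b}\in\{0,1\}^M,\qquad \vect{g}\in\F_q^n,\qquad
 d_1,d_2\in\F_q,\qquad r_1,r_2\in\{1,\dots,n\}.
\]
Let $\vect{b}'$ be $\vect{b}$ with bit $i$ flipped, and let
$s=b_i-b_i'\in\{\pm1\}$. Over $\F_q$, put $\vect{c}_1=a_1^{-1}\vect{b}$ and
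$\vect{c}_2=-a_2^{-1}\vect{b}'$. Then
$a_1\vect{c}_1+a_2\vect{c}_2=s\vect{e}_i$, where $\vect{e}_i$ is the $i$th unit
vector. Every server in $\cS_j$ receives $(\vect{c}_j,\vect{g},d_j,r_j)$. The
other servers receive nothing and stay silent.

\medskip
\emph{Answers.} A server in $\cS_j$ computes
$A_j=d_j+\sum_{m=1}^Mc_{j,m}W_m\in\F_q$ and lists, in lexicographic order, the
solutions of
\begin{equation}\label{eq:congruence}
 \ip{\vect{g}}{\vect{u}}=A_j\ \text{ in }\F_q,\qquad\vect{u}\in\cB.
\end{equation}
Let $\vect{v}_j$ be the $r_j$th solution. If the list is too short, we say
that encoding \emph{fails} and set $\vect{v}_j=\vect{0}$. The server transmits
$\sqrt{P/n}\,\vect{v}_j$, whose squared norm is at most $nP$.

For every $i$, each of $\vect{b}$ and $\vect{b}'$ is uniform and independent of
$(\vect{g},d_1,d_2,r_1,r_2)$ and the messages. Hence the joint law of one
server's query and the messages does not depend on $i$. The answer is a
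function of these, so \eqref{eq:privacy} holds.

\medskip
\emph{Decoding.} Write $\vect{v}=a_1\vect{v}_1+a_2\vect{v}_2\in\Z^n$ and
$\vect{v}_0=\sqrt n\,\vect{z}$. The user forms
\[
 \tilde{\vect{y}}=\alpha\sqrt{n/P}\,\vect{y}=\vect{v}+\zeq,\qquad
 \zeq=\psi_0\vect{v}_0+\psi_1\vect{v}_1+\psi_2\vect{v}_2.
\]
For each $\vect{u}\in\Z^n$ within distance $\rho n$ of $\tilde{\vect{y}}$, the
user computes
\[
 w(\vect{u})=s\bigl(\ip{\vect{g}}{\vect{u}}-a_1d_1-a_2d_2\bigr)\in\F_q.
\]
The output is the least of these residues that lies in $\{0,\dots,K-1\}$, or
$0$ if there is none.

Suppose that neither encoding fails. Then
$\ip{\vect{g}}{\vect{v}}=a_1A_1+a_2A_2=sW_i+a_1d_1+a_2d_2$, so
$w(\vect{v})=W_i$. A wrong output now requires one of the events
\begin{align*}
 \cE_1:\quad&\norm{\zeq}>\rho n;\\
 \cE_2:\quad&\ip{\vect{g}}{\vect{t}}\in\{\pm1,\dots,\pm(K-1)\}
 \text{ for some }\vect{t}\in\Z^n\text{ with }
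 0<\norm{\vect{t}}\le2n,\ \norm{\vect{t}-\zeq}\le\rho n.
\end{align*}
Indeed, outside $\cE_1$ the point $\vect{v}$ is among those examined. A wrong
output is then $w(\vect{u})\in\{0,\dots,K-1\}\setminus\{W_i\}$ for another
examined point $\vect{u}$. The vector $\vect{t}=\vect{u}-\vect{v}$ witnesses
$\cE_2$, since $\ip{\vect{g}}{\vect{t}}=s(w(\vect{u})-W_i)$. Note that both
events are determined by $(\vect{g},\vect{v}_1,\vect{v}_2,\vect{z})$.

To bound the error probability, fix $i$, $\vect{b}$ and the messages. Because
of the dithers $d_1,d_2$, the residues $A_1,A_2$ are uniform, and
$\vect{g},A_1,A_2,r_1,r_2,\vect{z}$ are independent.

\medskip
\emph{Step 1: Encoding rarely fails.} Each point of $\cB$ solves
\eqref{eq:congruence} with probability $1/q$. Two distinct points
$\vect{u},\vect{u}'$ both solve it exactly when
$\ip{\vect{g}}{\vect{u}-\vect{u}'}=0$ and $A_j=\ip{\vect{g}}{\vect{u}}$. By
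Fact~\ref{fact:hash}, this has probability $1/q^2$. The number of solutions
therefore has mean $\mu=|\cB|/q\ge2n$ and variance at most $\mu$. A failure
requires fewer than $n\le\mu/2$ solutions. By Chebyshev's inequality, each of
the two encodings fails with probability at most $4/\mu\le2/n$.

\medskip
\emph{Step 2: The points may be taken uniform.} Given $\vect{g}$, a
successfully encoded point $\vect{v}_j$ determines its residue $A_j$ and its
position $r_j$. The pairs $(A_1,r_1)$ and $(A_2,r_2)$ are independent, and each
is uniform on $qn$ values. By \eqref{eq:prime}, for all
$\vect{u}_1,\vect{u}_2\in\cB$,
\begin{equation}\label{eq:injective}
 \mathbb{P}(\text{no failure},\ \vect{v}_1=\vect{u}_1,\
 \vect{v}_2=\vect{u}_2\mid\vect{g})
 \le\frac1{(qn)^2}\le\frac{16}{|\cB|^2}.
\end{equation}
Let $\mathbb{P}^*$ be the law under which
$\vect{g},\vect{v}_1,\vect{v}_2,\vect{z}$ are independent, with
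$\vect{v}_1,\vect{v}_2$ uniform on $\cB$ and $\vect{g},\vect{z}$ distributed as
before. Since the noise is independent of the encoding, \eqref{eq:injective}
gives
\[
 \mathbb{P}(\text{no failure},\ \cE_1\cup\cE_2)
 \le16\,\mathbb{P}^*(\cE_1\cup\cE_2).
\]

\medskip
\emph{Step 3: Both events are rare under $\mathbb{P}^*$.} The set $\cB$ is
invariant under permutations and sign changes of the coordinates. Hence, for
$j=1,2$, we have
$\mathbb{E}^*[\vect{v}_j\vect{v}_j^T]=\kappa_j\vect{I}_n$, and taking traces
shows $\kappa_j\le n$. The same formula holds for $j=0$, with $\kappa_0=n$. By
independence,
\[
 \mathbb{E}^*\bigl[\ip{\vect{v}_j}{\vect{v}_l}^2\bigr]
 =n\kappa_j\kappa_l\le n^3\qquad(0\le j<l\le2).
\]
Thus the cross terms in $\norm{\zeq}^2/n^2$ tend to zero in probability. The
diagonal terms sum to at most
$\psi_0^2\norm{\vect{z}}^2/n+\psi_1^2+\psi_2^2$, which tends to
$\sigma^2<\rho^2$ by the law of large numbers. Therefore
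$\mathbb{P}^*(\cE_1)\to0$.

Under $\mathbb{P}^*$, the vector $\vect{g}$ is independent of $\zeq$. Given
$\zeq$, there are at most $D$ candidates for $\vect{t}$ in $\cE_2$. By
Fact~\ref{fact:hash}, each is a witness with probability at most $2K/q$. Hence,
by \eqref{eq:prime} and \eqref{eq:ratio},
\[
 \mathbb{P}^*(\cE_2)\le\frac{2KD}{q}\le\frac{8nKD}{|\cB|}\to0.
\]

Combining the three steps, the error probability is at most
\[
 \frac4n+16\,\mathbb{P}^*(\cE_1)+16\,\mathbb{P}^*(\cE_2)\to0,
\]
uniformly in $M$, $i$, $\vect{b}$ and the stored messages.
\end{IEEEproof}

\medskip
The seed $(\vect{g},d_1,d_2,r_1,r_2)$ need not be secret, because the privacy
argument applies to each of its values. It can therefore be shared in advance,
as the dithers are in \cite{ESC}. For a given channel and uniform messages, it
can also be fixed at a value whose error probability is no larger than the
average. In either case a query reduces to the group label $j$ and the vector
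$\vect{c}_j$, as in \cite{ESC}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
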